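\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Qad}{Q_{\mathrm{ad}}}
\newcommand{\Wad}{W_{\mathrm{ad}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\title{Optimal Control and Local Stabilization of Steady Three-Dimensional Navier--Stokes Flows by Tangential Boundary Controls with Possibly Nonsurjective Linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
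\maketitle

\begin{abstract}
We consider optimal control of the stationary Navier--Stokes equations in a smooth bounded three-dimensional domain at arbitrary Reynolds number. The control is a tangential wall velocity of class $H^1$ on an arbitrarily small open part of the boundary. An example in an axially periodic Taylor--Couette cell shows that the linearized constraint need not be surjective. We prove that every local solution nevertheless satisfies a normal optimality system, provided that the control constraints are absent or inactive on some open patch. We also obtain necessary and sufficient second-order conditions, which have no gap in the unconstrained case. Finally, every admissible steady flow is locally exponentially stabilized by a finite-dimensional nonlinear sampled-data feedback acting tangentially on the patch. The decay estimate involves the square root of the initial distance, and this exponent is optimal in the example.
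\end{abstract}

\section{Introduction}

This paper concerns optimal control problems with a non-well-posed state equation in a situation where unique continuation does not supply a constraint qualification. We show that the nonlinearity of the equation can take over this role.

Our model is the control of a viscous flow in a three-dimensional domain $\Omega$ by moving a part $\Gamma$ of its wall:
\begin{subequations}\label{eq:ocp}
\begin{equation}
\text{Minimize } J(q,u)=\frac12\norm{u-u_d}_{L^2(\Omega)}^2+\frac\alpha2\norm{q}_{H^1(\partial\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{eq:state}
\begin{aligned}
-\nu\Delta u+(u\cdot\nabla)u+\nabla p&=f,\quad \dv u=0&&\text{in }\Omega,\\
u&=g+q&&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
and
\begin{equation}
q\cdot n=0,\qquad q=0\ \text{ on }\partial\Omega\setminus\Gamma,\qquad q\in\Qad .
\end{equation}
\end{subequations}
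The viscosity $\nu>0$ and the size of the data are arbitrary. Thus \eqref{eq:state} may have several solutions, and its linearization may be singular. Dirichlet control of steady flows with an $H^1$ cost was analyzed by Gunzburger, Hou, and Svobodny \cite{GHS}.

Optimality conditions for steady flows are usually derived for small data, see, e.g., \cite{dlRK}, or at nonsingular solutions, see \cite{CMR} and the recent paper \cite{FuicaJork}. The theory without such hypotheses goes back to Lions \cite{Lions}. It was developed by Bonnans and Casas \cite{BonnansCasas}, Abergel and Casas \cite{AbergelCasas}, and Fursikov \cite{Fursikov}. Its main issue is normality: one has to show that the multiplier of the cost functional does not vanish. For nonmonotone semilinear equations, Vexler \cite{Vexler} recently proved normality and no-gap second-order conditions whenever the control constraints are inactive on a set of positive measure. In his argument, an abnormal multiplier solves the homogeneous adjoint equation and vanishes on the inactive set, so that it is zero by unique continuation.

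For \eqref{eq:ocp}, this reasoning breaks down even without control constraints. An abnormal multiplier $\psi$ satisfies $\psi=\partial_n\psi=0$ on $\Gamma$, but nothing is known about its pressure $\pi$. The unique continuation theorem of Fabre and Lebeau \cite{FabreLebeau} is therefore not applicable. The local obstruction is the Stokes flow $\psi=(x_3^2,0,0)$, $\pi=2\nu x_1$ in a half-space.

The same obstruction is met when one tries to realize a possibly unstable optimal flow by feedback. Stabilization with all velocity components on the boundary is well understood \cite{FursikovStab,Raymond}. Tangential stabilization was studied by Barbu, Lasiecka, and Triggiani \cite{BLT} by way of the linearized equation, an approach which needs unique continuation for adjoint eigenfunctions. In the localized three-dimensional result of Lasiecka, Priyasad, and Triggiani \cite{LPT}, the tangential boundary control is supplemented by an interior control in a collar of the patch.

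We prove the following results.
\begin{itemize}
\item Every local solution of \eqref{eq:ocp} satisfies a normal optimality system if the control constraints are inactive on some open subset of $\Gamma$; see Theorem~\ref{thm:kkt}. Without control constraints, no assumption on the local solution is needed.

\item We give sufficient second-order conditions and, under the same inactivity assumption, necessary ones; see Theorems~\ref{thm:ssc} and~\ref{thm:snc}. They involve the whole set of adjoint states. They are of no-gap type in the unconstrained case.

\item Every admissible flow is locally stabilized, at any prescribed exponential rate, by a finite-dimensional nonlinear sampled-data feedback which acts tangentially on an arbitrarily small patch; see Theorem~\ref{thm:stab}. No interior control and no spectral condition are used.

\item These results cannot be obtained by linearization. In an axially periodic Taylor--Couette cell, we construct a smooth forced flow whose adjoint kernel contains a nonzero field with vanishing wall shear on the whole inner cylinder; see Theorem~\ref{thm:example}. For controls on this cylinder, the linearized constraint is not surjective and the linearized evolution is not stabilizable.
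\end{itemize}

The proofs rest on a family of boundary layers with tangential wall values. Their linear effect on the flow is negligible, whereas their Reynolds stress acts on a shear-free adjoint field $\psi$ like a point evaluation of $\partial_n^2\psi$, with either sign. This is exactly the Cauchy datum that is missing in the linear theory. The construction needs two tangential directions, and we make no claim for planar flows.

Several general ideas are taken from earlier work. That a large index of the second variation rules out abnormal minimizers is known from Agrachev and Sarychev \cite{AS} and Arutyunov \cite{Arutyunov}. The passage from an exact penalty function to multipliers follows Ioffe \cite{Ioffe}. Uncontrollable modes were recovered through higher-order terms by Coron and Cr\'epeau \cite{CoronCrepeau}. The square-root weighting in our stabilization proof appears in the work of Coron, Rivas, and Xiang \cite{CRX} on the Korteweg--de Vries equation. A different use of the Navier--Stokes nonlinearity, for interior controls with vanishing components, is due to Coron and Lissy \cite{CoronLissy}.

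\section{Problem Setting and Auxiliary Results}\label{sec:setting}

The following assumptions are in force throughout. The set $\Omega$ is bounded, connected, and open, with nonempty $C^\infty$ boundary and outer normal $n$. It lies in $\R^3$ or, to include axially periodic flows, in the product of $\R^2$ with a circle. The set $\Gamma\subset\partial\Omega$ is nonempty and relatively open. We have $\nu,\alpha>0$ and $f,u_d\in L^2(\Omega)$, and $g\in H^1(\partial\Omega)$ has zero flux through each boundary component. Spaces of scalar and vector functions are denoted alike.

For an open set $\Gamma_0\subset\partial\Omega$, let $\mathcal D(\Gamma_0)$ be the space of smooth \emph{tangential} fields with compact support in $\Gamma_0$. The control space $Q$ is the closure of $\mathcal D(\Gamma)$ in $H^1(\partial\Omega)$, and $\Qad\subset Q$ is nonempty, closed, and convex. We set
\begin{align*}
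H&=\{v\in L^2(\Omega):\dv v=0,\ v\cdot n=0\text{ on }\partial\Omega\},\qquad V=H\cap H^1_0(\Omega),\\
X&=\{(h,v)\in Q\times H^1(\Omega):\dv v=0,\ v=h\text{ on }\partial\Omega\},
\end{align*}
with $\norm{(h,v)}_X^2=\norm h_Q^2+\norm v_{H^1}^2$. Since $h$ is the trace of $v$, we often write $v\in X$ instead of $(h,v)\in X$. With this convention $V\subset X\subset H$. The affine space $X_g$ is defined like $X$, with the boundary condition $u=g+q$. The scalar product of $L^2(\Omega)$ is $(\cdot,\cdot)$, and $P$ is the orthogonal projection onto $H$.

For $\varphi\in V$, let $D\varphi=\frac12(\nabla\varphi+\nabla\varphi^\top)$ and
\[
b_\varphi(v,w)=\int_\Omega v\cdot(D\varphi)w\,dx .
\]
For $(q,u)\in X_g$, the residual $F(u)\in V^*$ of the state equation is given by
\[
\langle F(u),\varphi\rangle=\nu(\nabla u,\nabla\varphi)-b_\varphi(u,u)-(f,\varphi).
\]
The admissible set is
\[
\Wad=\{(q,u)\in X_g: q\in\Qad,\ F(u)=0\}.
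\]
A \emph{local solution} of \eqref{eq:ocp} is a local minimizer of $J$ on $\Wad$ with respect to the norm of $X$. The existence of global solutions follows in the classical way from the Leray--Hopf estimate, cf.\ \cite{GHS,Galdi}, and is not used below.

We fix a pair $(\bar q,\bar u)\in\Wad$ and a nonempty open set $\Gamma_0\subset\Gamma$. The necessary optimality conditions require the following relation between them.

\begin{assumption}\label{ass:inactive}
There is $\delta>0$ such that $\bar q+h\in\Qad$ for all $h\in\mathcal D(\Gamma_0)$ with $\norm h_{L^\infty}\le\delta$.
\end{assumption}

This always holds if $\Qad=Q$. For $\Qad=\{q\in Q:|q|\le q_b\}$, it holds if $|\bar q|$ stays away from $q_b$ on $\Gamma_0$. In contrast to the distributed problem in \cite{Vexler}, we need an open patch rather than a set of positive measure.

For $v\in X$, we have the exact expansion $F(\bar u+v)=Lv-N(v)$, where
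\[
\langle Lv,\varphi\rangle=\nu(\nabla v,\nabla\varphi)-2b_\varphi(\bar u,v),
\qquad \langle N(v),\varphi\rangle=b_\varphi(v,v).
\]
Since $V$ is compactly embedded in $L^4(\Omega)$, the restriction $L:V\to V^*$ is a Fredholm operator of index zero.

\begin{lemma}\label{lem:reg}
We have $\bar u\in W^{1,3}(\Omega)$, and hence $\bar u\in L^s(\Omega)$ for all $s<\infty$. Let $\psi\in V$ and $\phi\in L^2(\Omega)$ satisfy $\langle Lv,\psi\rangle=(v,\phi)$ for all $v\in V$. Then $\psi\in H^2(\Omega)$. If $\phi\in H^1(\Omega)$, then $\psi\in H^3(\Omega)$.
\end{lemma}

\begin{proof}
We use the $L^s$ regularity theory of the Stokes system \cite[Section~IV.6]{Galdi}. The first claim follows from $\bar u\otimes\bar u\in L^3$ and $H^1(\partial\Omega)\subset W^{2/3,3}(\partial\Omega)$. The field $\psi$ solves the Stokes system with right-hand side $\phi+2(D\psi)\bar u\in L^{3/2}$. Hence $\nabla\psi\in L^3$, the right-hand side is in $L^2$, and $\psi\in H^2$. If $\phi\in H^1$, the right-hand side is now in $L^4$, so that $\psi\in W^{2,4}\subset C^1(\overline\Omega)$. Then the right-hand side is in $H^1$, and $\psi\in H^3$.
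\end{proof}

On the domain $H^2(\Omega)\cap V$, we define the operators
\[
Av=P\bigl(-\nu\Delta v+(\bar u\cdot\nabla)v+(v\cdot\nabla)\bar u\bigr),
\qquad A^*\psi=P\bigl(-\nu\Delta\psi-2(D\psi)\bar u\bigr).
\]
By Lemma~\ref{lem:reg}, both are perturbations of the Stokes operator with relative bound zero. They are therefore mutually adjoint in $H$ and have compact resolvents. Their graph norms are equivalent to the $H^2$ norm, and $-A$ and $-A^*$ generate analytic semigroups. Because $X\subset H$, no pressure appears in Green's formula
\begin{equation}\label{eq:green}
\langle Lv,\psi\rangle=(v,A^*\psi)+\nu\int_{\partial\Omega}h\cdot\partial_n\psi\,dS,
\qquad (h,v)\in X,\quad\psi\in H^2(\Omega)\cap V.
\end{equation}
Here $\partial_n\psi$ is tangential, since $\dv\psi=0$. Thus the boundary integral vanishes for all $h\in\mathcal D(\Gamma_0)$ if and only if $\nabla\psi=0$ on $\Gamma_0$. We introduce the space of shear-free fields
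\[
\mathcal N=\{\psi\in H^3(\Omega)\cap V:\nabla\psi=0\text{ on }\Gamma_0\}\subset C^1(\overline\Omega).
\]

Let $\psi\in\mathcal N$. The tangential derivatives of $\nabla\psi$ vanish on $\Gamma_0$. Hence the trace of $\partial_i\partial_j\psi$ on $\Gamma_0$ equals $n_in_j\,\partial_n^2\psi$, and $\nabla\dv\psi=0$ shows that $\partial_n^2\psi$ is tangential. We call $x_0\in\Gamma_0$ a \emph{regular point} of $\psi$ if $\partial_n^2\psi(x_0)$ is tangential and
\begin{equation}\label{eq:lebesgue}
\lim_{R\to0}R^{-3}\int_{\Omega\cap B_R(x_0)}
\bigl|\partial_i\partial_j\psi-(n_in_j\,\partial_n^2\psi)(x_0)\bigr|\,dx=0
\quad\text{for all }i,j.
\end{equation}
Almost every point of $\Gamma_0$ is regular, because $\nabla^2\psi\in H^1(\Omega)$; see \cite[Section~5.3]{EG}.

Unique continuation does hold once the second normal derivative is known to vanish. We include the proof, since $\bar u$ may be unbounded.

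\begin{lemma}[Unique continuation]\label{lem:ucp}
Let $\psi$ belong to the complexification of $\mathcal N$, and let $A^*\psi=\lambda\psi$ with $\lambda\in\mathbb C$. If $\partial_n^2\psi=0$ almost everywhere on $\Gamma_0$, then $\psi=0$.
\end{lemma}

\begin{proof}
Set $\eta=\curl\psi$. We have $2(D\psi)\bar u=(\bar u\cdot\nabla)\psi+\sum_j\bar u_j\nabla\psi_j$, and the curl of the last sum contains no second derivatives of $\psi$. Taking the curl of the equation, we find
\begin{equation}\label{eq:ineq}
|\Delta\psi|\le C|\nabla\eta|,\qquad
|\Delta\eta|\le a_1|\nabla\eta|+a_2|\nabla\psi|,
\end{equation}
with $a_1=C|\bar u|\in L^6$ and $a_2=C(1+|\nabla\bar u|)\in L^3$. Let $\widetilde\Omega$ be the union of $\Omega$ and a small ball centered on $\Gamma_0$. The zero extension of $\psi$ belongs to $H^3(\widetilde\Omega)$, satisfies \eqref{eq:ineq}, and vanishes on an open set.

Suppose that $\psi\ne0$. By connectedness, there are concentric balls $B_R\subset B_{2R}\Subset\widetilde\Omega$ such that $\psi$ vanishes on $B_R$ but not on all of $B_{3R/2}$. The Carleman estimate for the Laplacian \cite[Section~8.3]{Hormander} provides a smooth, radial, strictly decreasing weight $\phi$ such that
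\[
s^{1/2}\norm{e^{s\phi}\nabla w}_{L^2}+s^{-1/2}\norm{e^{s\phi}\nabla^2w}_{L^2}\le C\norm{e^{s\phi}\Delta w}_{L^2}
\]
for all large $s$ and all $w\in H^2$ with compact support in $B_{2R}\setminus\overline B_{R/2}$. By Sobolev's inequality and interpolation,
\begin{equation}\label{eq:carleman}
s^{1/2}\norm{e^{s\phi}\nabla w}_{L^2}+\norm{e^{s\phi}\nabla w}_{L^3}+s^{-1/2}\norm{e^{s\phi}\nabla w}_{L^6}\le C\norm{e^{s\phi}\Delta w}_{L^2}.
\end{equation}
Choose $\chi\in C_c^\infty(B_{2R})$ with $\chi=1$ on $B_{7R/4}$, let $\phi_1$ be the value of $\phi$ on $\partial B_{7R/4}$, and put
\[
I_1=\norm{e^{s\phi}\Delta(\chi\eta)}_{L^2},\qquad I_2=s^{1/2}\norm{e^{s\phi}\Delta(\chi\psi)}_{L^2}.
\]
Split $a_1$ and $a_2$ into a bounded part and a part of norm at most $\varepsilon$ in $L^6$ and $L^3$, respectively. The terms with derivatives of $\chi$ belong to $L^2$ and are supported where $\phi\le\phi_1$. Hence \eqref{eq:ineq} and \eqref{eq:carleman} give
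\[
I_2\le CI_1+Cs^{1/2}e^{s\phi_1},\qquad
I_1\le(C\varepsilon+C_\varepsilon s^{-1/2})(I_1+I_2)+Ce^{s\phi_1}.
\]
For small $\varepsilon$ and large $s$, we obtain $I_2\le Cs^{1/2}e^{s\phi_1}$. Using \eqref{eq:carleman} again and letting $s\to\infty$, we get $\nabla\psi=0$ on $B_{3R/2}$. This contradicts the choice of the balls.
\end{proof}

\section{Boundary layers and their Reynolds stress}\label{sec:layers}

In this section, we show that the quadratic term of the state equation detects $\partial_n^2\psi$. We start with a Stokes flow in $\R^3_+=\{y_3>0\}$.

\begin{lemma}\label{lem:halfspace}
There are a vector field $\Psi$ and a function $\pi$, both smooth on $\overline{\R^3_+}$, such that $w=\curl\Psi$ satisfies $\Delta w=\nabla\pi$ and has the following properties.
\begin{itemize}
\item[(i)] On $\{y_3=0\}$, the fields $\Psi$ and $w$ have compact support, and $w_3=0$.
\item[(ii)] For all $j\ge0$, $|\nabla^j\Psi|\le C_j(1+|y|)^{-2-j}$ and $|\nabla^j\pi|\le C_j(1+|y|)^{-4-j}$.
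\item[(iii)] $\int_{\R^3_+}y_3w_3w_1\,dy=1$ and $\int_{\R^3_+}y_3w_3w_2\,dy=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a_0\in C_c^\infty(\R^2)$ be real, radial, and nonzero. Its Poisson extension $a$ satisfies $|\nabla^ja|\le C_j(1+|y|)^{-2-j}$. Put
\[
\Psi=(y_3\partial_2a,\,-y_3\partial_1a,\,-\partial_2a),\qquad \pi=2\partial_3^2a .
\]
Since $a$ is harmonic,
\[
w=(\partial_1a-\partial_2^2a,\ \partial_2a+\partial_1\partial_2a,\ 0)+y_3\nabla\partial_3a .
\]
This gives $\Delta w=\nabla\pi$, (i), and (ii). The unitary Fourier transform in $(y_1,y_2)$ yields $\hat a=\hat a_0e^{-|\xi|y_3}$, with $\hat a_0$ real and radial. Therefore
\[
\hat w_3=y_3|\xi|^2\hat a,\qquad
\operatorname{Re}\hat w_1=\xi_2^2\hat a,\qquad
\operatorname{Re}\hat w_2=-\xi_1\xi_2\hat a .
\]
By Plancherel's theorem, the second integral in (iii) vanishes, and the first equals
\[
\frac14\int_{\R^2}\frac{\xi_2^2}{|\xi|}\,\hat a_0(\xi)^2\,d\xi>0 .
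\]
It remains to multiply $a_0$ by a suitable constant.
\end{proof}

We next transplant a concentrated copy of $w$ to the boundary of $\Omega$. Let
\[
X_0=\{(h,v)\in X:h\in\mathcal D(\Gamma_0)\},
\qquad
\norm\xi_*=\sup\{\langle\xi,\zeta\rangle:\zeta\in H^2(\Omega)\cap V,\ \norm\zeta_{H^2}\le1\}.
\]

\begin{lemma}\label{lem:layer}
Let $x_0\in\Gamma_0$, let $\tau$ be a unit tangent vector at $x_0$, and let $O$ be a neighborhood of $x_0$. For all small $r>0$, there are fields $v_r\in X_0\cap C^\infty(\overline\Omega)$, supported in $O$, such that
\begin{equation}\label{eq:layer_small}
\norm{v_r}_{L^{4/3}}+\norm{Lv_r}_*\le Cr^{1/4}.
\end{equation}
For every $\psi\in\mathcal N$ having $x_0$ as a regular point,
\begin{equation}\label{eq:layer_stress}
\sup_r\int_\Omega|D\psi|\,|v_r|^2\,dx<\infty,
\qquad
\lim_{r\to0}b_\psi(v_r,v_r)=\tau\cdot\partial_n^2\psi(x_0).
\end{equation}
\end{lemma}

\begin{proof}
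\textit{Step 1: Construction.}
Choose coordinates with $x_0=0$ and $\tau=e_1$ in which, near the origin,
\[
\Omega=\{x_3>\gamma(x')\},\qquad\gamma(0)=0,\quad\nabla\gamma(0)=0 .
\]
Here a prime denotes the first two components. The map $y(x)=(x',x_3-\gamma(x'))$ has Jacobian determinant one. Let $\chi$ be a fixed cutoff function with sufficiently small support which equals one near the origin. Define
\[
w_r=\curl\bigl(\chi\,r^{-1}\Psi(\cdot/r)\bigr),\qquad\pi_r=\chi\,r^{-3}\pi(\cdot/r),
\]
and
\[
v_r(x)=w_r(y(x))+\bigl(\nabla\gamma(x')\cdot w_r'(y(x))\bigr)e_3,\qquad p_r(x)=\pi_r(y(x)).
\]
The chain rule gives $\dv v_r=0$. By Lemma~\ref{lem:halfspace}(i), the trace of $v_r$ is tangential and supported in $\{|x|\le Cr\}$ for small $r$. Thus $v_r\in X_0$. By Lemma~\ref{lem:halfspace}(ii),
\begin{equation}\label{eq:pointwise}
|\nabla^jw_r|\le C_j\,r(r+|y|)^{-3-j},\qquad|\nabla\pi_r|\le Cr(r+|y|)^{-5}.
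\end{equation}
In particular, $\norm{v_r}_{L^{4/3}}\le Cr^{1/4}$.

\step{Step 2: The linear residual.}
We have $\Delta w_r=\nabla\pi_r$ near the origin, and the cutoff produces an error of size $O(r)$. Since $|\nabla\gamma|\le C|x|$, the change of variables produces an error bounded by a constant times $|y|(|\nabla^2w_r|+|\nabla\pi_r|)+|\nabla w_r|+|w_r|$. Therefore
\[
|\Delta v_r-\nabla p_r|\le Cr(r+|x|)^{-4}.
\]
Let $\zeta\in H^2(\Omega)\cap V$ with $\norm\zeta_{H^2}\le1$. Then $|\zeta(x)|\le C|x|^{1/2}$, because $H^2\subset C^{0,1/2}$ and $\zeta(0)=0$. Hence
\[
|(\nabla v_r,\nabla\zeta)|=|(\Delta v_r-\nabla p_r,\zeta)|\le Cr\int_{\R^3}(r+|x|)^{-7/2}\,dx\le Cr^{1/2}.
\]
Moreover, $|b_\zeta(\bar u,v_r)|\le\norm{\nabla\zeta}_{L^6}\norm{\bar u}_{L^{12}}\norm{v_r}_{L^{4/3}}$. This proves \eqref{eq:layer_small}.

\step{Step 3: The quadratic term.}
Put $\kappa=\partial_n^2\psi(0)$, so that $\kappa_3=0$. Near the origin, write
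\[
\partial_j\psi_i=y_3\,\delta_{j3}\,\kappa_i+\mathcal E_{ij}.
\]
The matrix $\mathcal E$ vanishes on $\Gamma_0$. Integration along vertical segments and \eqref{eq:lebesgue} give
\[
\int_{\Omega\cap B_R}|\mathcal E|\,dx\le CR\int_{\Omega\cap B_{2R}}|\partial_3\mathcal E|\,dx\le\omega(R)R^4
\]
for small $R$, where $\omega$ is a bounded function with $\omega(R)\to0$ as $R\to0$. A dyadic decomposition and \eqref{eq:pointwise} yield
\[
\int_\Omega|\mathcal E|\,|v_r|^2\,dx\le C\sum_{j\ge0}4^{-j}\omega(2^jr)\longrightarrow0 .
\]
The integrals $\int_\Omega y_3|v_r|^2\,dx$ are bounded by \eqref{eq:pointwise}. This proves the first claim in \eqref{eq:layer_stress}. Finally, rescaling and dominated convergence give
\[
\int_\Omega y_3\,v_{r,3}\,(\kappa\cdot v_r)\,dx\longrightarrow\int_{\R^3_+}y_3w_3\,(\kappa\cdot w)\,dy=\kappa_1
\]
by Lemma~\ref{lem:halfspace}(iii).
\end{proof}

The part of the adjoint kernel that is invisible to the linearized controls on $\Gamma_0$ is
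\[
Z=\ker A^*\cap\mathcal N,\qquad m=\dim Z<\infty.
\]
Note that $\ker A^*\subset H^3(\Omega)$ by Lemma~\ref{lem:reg}. Let $Z^\perp\subset V^*$ be the annihilator of $Z$.

\begin{lemma}\label{lem:right_inverse}
We have $L(X_0)=Z^\perp$. There is a linear map $S:Z^\perp\to X_0$ such that
\[
LS\xi=\xi,\qquad\norm{S\xi}_X\le C\norm\xi_{V^*},\qquad\norm{S\xi}_{L^2}\le C\norm\xi_* ,
\]
and such that the traces of the fields $S\xi$ lie in a finite-dimensional space.
\end{lemma}

\begin{proof}
By \eqref{eq:green}, an element of $\ker A^*$ is annihilated by $L(X_0)$ if and only if it belongs to $Z$. Hence $L(X_0)\subset Z^\perp$, and there is a finite-dimensional space $Y_0\subset X_0$ with the following property: for each $\xi\in Z^\perp$, exactly one $y\in Y_0$ satisfies $Ly=\xi$ on $\ker A^*$. Clearly $\norm y_X\le C\norm\xi_*$.

By the Fredholm alternative, there is a unique $w\in V$, orthogonal to $\ker A$ in $H$, with $Lw=\xi-Ly$. It satisfies $\norm w_V\le C\norm\xi_{V^*}$. We set $S\xi=y+w$. To estimate $w$ in $L^2$, solve $A^*\zeta=w$ with $\norm\zeta_{H^2}\le C\norm w_{L^2}$. Then
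\[
\norm w_{L^2}^2=\langle\xi-Ly,\zeta\rangle\le C\norm\xi_*\norm w_{L^2}.\qedhere
\]
\end{proof}

\begin{proposition}[Infinite index]\label{prop:index}
For every $\psi\in Z\setminus\{0\}$ and every $k\in\mathbb N$, there is a $k$-dimensional subspace of $X_0\cap\ker L$ on which $b_\psi$ is positive definite.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ucp}, $\partial_n^2\psi\ne0$ on a subset of $\Gamma_0$ of positive surface measure. Choose distinct regular points $x_1,\dots,x_k$ in this set. Let $v_r^i$ be the fields of Lemma~\ref{lem:layer} for the point $x_i$ and the direction of $\partial_n^2\psi(x_i)$, with mutually disjoint supports. Put
\[
y_r^i=v_r^i-SLv_r^i\in X_0\cap\ker L .
\]
By \eqref{eq:layer_small} and Lemma~\ref{lem:right_inverse}, $SLv_r^i\to0$ in $L^2(\Omega)$. Since $D\psi$ is bounded, \eqref{eq:layer_stress} and the Cauchy--Schwarz inequality with weight $|D\psi|$ give
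\[
b_\psi(y_r^i,y_r^j)\longrightarrow\delta_{ij}\,|\partial_n^2\psi(x_i)| .
\]
For small $r$, the span of $y_r^1,\dots,y_r^k$ has the required property.
\end{proof}

\section{Restoration of feasibility}\label{sec:restore}

We now show that a small residual in the state equation can be removed by controls on $\Gamma_0$. The correction has the size of the square root of the residual. The change of the cost, however, is only linear in the residual, and this will yield normality.

\begin{theorem}\label{thm:restore}
Let $(\bar q,\bar u)\in\Wad$, and let $\Gamma_0\subset\Gamma$ be nonempty and open. There exist $\varepsilon,C_0>0$ and a finite-dimensional space $Y\subset\mathcal D(\Gamma_0)$ with the following property. If $(q,u)\in X_g$ and $\rho\in V^*$ satisfy $\norm{u-\bar u}_X+\norm\rho_{V^*}\le\varepsilon$, then there is $(\hat q,\hat u)\in X_g$ with $F(\hat u)=\rho$, $\hat q-q\in Y$, and
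\begin{equation}\label{eq:restore}
\norm{\hat u-u}_X^2+|J(\hat q,\hat u)-J(q,u)|\le C_0\norm{F(u)-\rho}_{V^*}.
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: Reduction to $m$ equations.}
Let $\mathcal P$ be a bounded projection of $V^*$ onto $Z^\perp$. Consider the equation
\[
\mathcal P\bigl(F(\bar u+v+S\xi)-\rho\bigr)=0,\qquad\xi\in Z^\perp .
\]
At $(v,\rho,\xi)=0$, the derivative with respect to $\xi$ is the identity. The implicit function theorem gives a smooth solution $\xi(v,\rho)$ near the origin of $X\times V^*$, with
\[
\norm{\xi(v,\rho)}_{V^*}\le C\norm{F(\bar u+v)-\rho}_{V^*}.
\]
We suppress the parameter $\rho$ and put $R(v)=v+S\xi(v,\rho)$. Let $j(v)$ be the value of $J$ at the pair with state $\bar u+R(v)$. Equip $Z$ with the $L^2$ norm $|\cdot|$, and define $G(v)\in Z$ by
\[
(G(v),\psi)=\langle F(\bar u+R(v))-\rho,\psi\rangle
=\langle Lv-\rho,\psi\rangle-b_\psi(R(v),R(v)),\qquad\psi\in Z .
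\]
Then $G(v)=0$ implies $F(\bar u+R(v))=\rho$. For $v_0=u-\bar u$, the local Lipschitz continuity of $F$ and $J$ gives
\begin{equation}\label{eq:start}
\norm{R(v_0)-v_0}_X+|G(v_0)|+|j(v_0)-J(q,u)|\le C\norm{F(u)-\rho}_{V^*}.
\end{equation}
If $m=0$, this completes the proof. Let $m\ge1$.

\step{Step 2: Uniform descent directions.}
For $\rho=0$ and $y\in\ker L$, we have $R'(0)y=y$, and therefore
\[
(G''(0)[y,y],\psi)=-2b_\psi(y,y).
\]
We apply Proposition~\ref{prop:index} with $k=m+2$, and use the compactness of the unit sphere of $Z$ and the continuity of $G''$. This yields spaces $Y_1,\dots,Y_l\subset X_0$ of dimension $m+2$ and constants $0<c<M$ and $\varepsilon_0>0$ with the following property. For each unit vector $\psi\in Z$, there is an index $i$ such that
\begin{equation}\label{eq:descent}
(G''(v)[y,y],\psi)\le-c,\qquad |G''(v)[y,y]|\le M,\qquad|j''(v)[y,y]|\le M
\end{equation}
for all unit vectors $y\in Y_i$, whenever $\norm v_X,\norm\rho_{V^*}\le\varepsilon_0$.

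\step{Step 3: Iteration.}
Suppose that $v_k$ has been constructed, and put $\gamma_k=|G(v_k)|$. If $\gamma_k=0$, we stop. Otherwise, choose $i$ for $\psi=G(v_k)/\gamma_k$. The conditions
\[
G'(v_k)y=0,\qquad j'(v_k)y=0
\]
are $m+1$ linear equations, so they have a solution $y\in Y_i$ with $\norm y_X=1$. Set
\[
v_{k+1}=v_k+ty,\qquad t^2=2c\gamma_k/M^2 .
\]
As long as the iterates stay in the ball of radius $\varepsilon_0$, Taylor's formula and \eqref{eq:descent} give $G(v_{k+1})=\gamma_k\psi+t^2e$ with $|e|\le M/2$ and $(e,\psi)\le-c/2$. Consequently,
\[
\gamma_{k+1}^2\le\Bigl(1-\frac{c^2}{M^2}\Bigr)\gamma_k^2,\qquad
\norm{v_{k+1}-v_k}_X^2+|j(v_{k+1})-j(v_k)|\le C\gamma_k .
\]
The step lengths therefore sum to at most $C\gamma_0^{1/2}$. For small $\varepsilon$, the iterates do stay in the ball, and they converge to some $\hat v$ with
\[
G(\hat v)=0,\qquad\norm{\hat v-v_0}_X^2+|j(\hat v)-j(v_0)|\le C\gamma_0 .
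\]
By \eqref{eq:start}, the state $\hat u=\bar u+R(\hat v)$ satisfies \eqref{eq:restore}. The difference $\hat q-q$ lies in the space $Y$ spanned by the traces of $Y_1,\dots,Y_l$ and of the range of $S$.
\end{proof}

\section{Optimality system}\label{sec:kkt}

\begin{theorem}\label{thm:kkt}
Let $(\bar q,\bar u)$ be a local solution of \eqref{eq:ocp}. Suppose that Assumption~\ref{ass:inactive} holds for some nonempty open set $\Gamma_0\subset\Gamma$. Then there exists $z\in H^2(\Omega)\cap V$, with a pressure $\pi\in H^1(\Omega)$, such that
\begin{subequations}\label{eq:kkt}
\begin{gather}
-\nu\Delta z-2(Dz)\bar u+\nabla\pi=\bar u-u_d\quad\text{in }\Omega,\label{eq:adjoint}\\
\alpha(\bar q,q-\bar q)_{H^1(\partial\Omega)}-\nu\int_\Gamma\partial_nz\cdot(q-\bar q)\,dS\ge0
\quad\text{for all }q\in\Qad .\label{eq:vi}
\end{gather}
\end{subequations}
In particular, if $\Qad=Q$, then every local solution satisfies \eqref{eq:kkt}.
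\end{theorem}

We write $\Lambda$ for the set of all $z$ that satisfy \eqref{eq:kkt}. Define the convex cone
\[
X_{\mathrm{rad}}=\{(h,v)\in X:\bar q+sh\in\Qad\text{ for some }s>0\},
\]
and abbreviate
\[
J'v=(\bar u-u_d,v)+\alpha(\bar q,h)_{H^1(\partial\Omega)},\qquad J''[v]=\norm v_{L^2}^2+\alpha\norm h_Q^2 .
\]
A field $z\in V$ belongs to $\Lambda$ if and only if
\begin{equation}\label{eq:lagrange}
J'w-\langle Lw,z\rangle\ge0\qquad\text{for all }w\in X_{\mathrm{rad}} .
\end{equation}
Indeed, by Lemma~\ref{lem:reg}, the condition for $w\in V$ is equivalent to $z\in H^2(\Omega)$ and \eqref{eq:adjoint}. Formula \eqref{eq:green} then turns \eqref{eq:lagrange} into \eqref{eq:vi}.

Theorem~\ref{thm:kkt} is the case $v=0$ of the next lemma, which will also give the necessary second-order condition.

\begin{lemma}\label{lem:multiplier}
Under the assumptions of Theorem~\ref{thm:kkt}, let $v\in X_{\mathrm{rad}}$ satisfy $Lv=0$ and $J'v=0$. Then there is $z\in\Lambda$ with
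\[
\norm z_V\le C_0,\qquad J''[v]+2b_z(v,v)\ge0,
\]
where $C_0$ is the constant of Theorem~\ref{thm:restore}.
\end{lemma}

\begin{proof}
\textit{Step 1: A penalized inequality.}
Let $h$ be the trace of $v$, and let $(k,w)\in X_{\mathrm{rad}}$. For small $s>0$, put
\[
q_s=\bar q+sh+s^2k,\qquad u_s=\bar u+sv+s^2w .
\]
Then
\begin{align*}
F(u_s)&=s^2\bigl(Lw-N(v)\bigr)+O(s^3),\\
J(q_s,u_s)&=J(\bar q,\bar u)+s^2\bigl(J'w+\tfrac12J''[v]\bigr)+O(s^3).
\end{align*}
Let $(\hat q_s,\hat u_s)$ be given by Theorem~\ref{thm:restore} with $\rho=0$. The control $\hat q_s$ is the mean of
\[
\bar q+3sh,\qquad\bar q+3s^2k,\qquad\bar q+3(\hat q_s-q_s).
\]
Since $Y$ is finite-dimensional, $\hat q_s-q_s\to0$ uniformly. By Assumption~\ref{ass:inactive}, all three controls belong to $\Qad$ for small $s$. Thus $(\hat q_s,\hat u_s)\in\Wad$, and these pairs converge to $(\bar q,\bar u)$. Local optimality and \eqref{eq:restore} imply
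\[
J(\bar q,\bar u)\le J(q_s,u_s)+C_0\norm{F(u_s)}_{V^*}.
\]
Dividing by $s^2$ and letting $s\to0$, we obtain
\begin{equation}\label{eq:penalized}
J'w+\tfrac12J''[v]+C_0\norm{Lw-N(v)}_{V^*}\ge0\qquad\text{for all }w\in X_{\mathrm{rad}} .
\end{equation}

\step{Step 2: The multiplier.}
The function
\[
\Phi(w,z)=J'w+\tfrac12J''[v]-\langle Lw-N(v),z\rangle
\]
is affine in each variable and weakly continuous in $z$. By \eqref{eq:penalized}, its maximum over the weakly compact ball $\{\norm z_V\le C_0\}$ is nonnegative for every $w\in X_{\mathrm{rad}}$. The minimax theorem \cite{Fan} gives a single $z$ in this ball with $\Phi(w,z)\ge0$ for all $w\in X_{\mathrm{rad}}$. As $X_{\mathrm{rad}}$ is a cone, \eqref{eq:lagrange} follows. The choice $w=0$ gives the remaining inequality.
\end{proof}

\begin{remark}
The proof of \eqref{eq:lagrange} uses only that $J$ is of class $C^2$ on $X_g$. It applies, for instance, when the tracking term is replaced by the dissipation $\nu\norm{Du}_{L^2}^2$. For $\Qad=Q$ and $\Gamma_0=\Gamma$, the set $\Lambda$ is a translate of $Z$. By Theorem~\ref{thm:example}, the uniqueness of the adjoint state proved in \cite{Vexler} therefore does not carry over to the present problem.
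\end{remark}

\section{Second-order optimality conditions}\label{sec:second}

\begin{definition}
Let $T_{\Qad}(\bar q)$ be the closure of $\bigcup_{s>0}s(\Qad-\bar q)$ in $Q$. The critical cone and its radial part are
\[
\mathcal C=\{(h,v)\in X:h\in T_{\Qad}(\bar q),\ Lv=0,\ J'v=0\},\qquad
\mathcal C_{\mathrm{rad}}=\mathcal C\cap X_{\mathrm{rad}} .
\]
For $z\in\Lambda$, the second variation of the Lagrangian is
\[
\mathcal Q_z(h,v)=\alpha\norm h_Q^2+\norm v_{L^2}^2+2b_z(v,v).
\]
\end{definition}

The sufficient condition follows from the usual contradiction argument, cf.\ \cite{Vexler}. The adjoint state may depend on the direction.

\begin{theorem}[Sufficient condition]\label{thm:ssc}
Let $(\bar q,\bar u)\in\Wad$ with $\Lambda\ne\emptyset$. Suppose that for each $(h,v)\in\mathcal C\setminus\{0\}$ there is $z\in\Lambda$ with $\mathcal Q_z(h,v)>0$. Then there are $\varepsilon,\kappa>0$ such that
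\[
J(q,u)\ge J(\bar q,\bar u)+\kappa\norm{(q-\bar q,u-\bar u)}_X^2
\]
for all $(q,u)\in\Wad$ with $\norm{(q-\bar q,u-\bar u)}_X\le\varepsilon$.
\end{theorem}

\begin{proof}
Otherwise there are admissible pairs $(q_k,u_k)=(\bar q,\bar u)+t_k(h_k,v_k)$ with $\norm{(h_k,v_k)}_X=1$, $t_k\downarrow0$, and
\[
J(q_k,u_k)-J(\bar q,\bar u)\le o(t_k^2).
\]
We may assume that $(h_k,v_k)\rightharpoonup(h,v)$ in $X$ and $v_k\to v$ in $L^4(\Omega)$. The state equation reads $Lv_k=t_kN(v_k)$, so that $Lv=0$. Moreover, $h\in T_{\Qad}(\bar q)$ and $J'v\le0$. Passing to the limit in \eqref{eq:lagrange} with $w=v_k$ gives $J'v\ge0$. Hence $(h,v)\in\mathcal C$.

For every $z\in\Lambda$, the state equation yields the identity
\[
J(q_k,u_k)-J(\bar q,\bar u)=t_k\bigl(J'v_k-\langle Lv_k,z\rangle\bigr)+\frac{t_k^2}2\mathcal Q_z(h_k,v_k).
\]
The first term on the right is nonnegative. Therefore
\[
\mathcal Q_z(h,v)\le\limsup_{k\to\infty}\mathcal Q_z(h_k,v_k)\le0\qquad\text{for all }z\in\Lambda .
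\]
The hypothesis forces $(h,v)=0$. Then $v_k\to0$ in $L^4$, and the last inequality gives $h_k\to0$ in $Q$. Finally, $v_k$ solves the Stokes problem
\[
\nu(\nabla v_k,\nabla\varphi)=2b_\varphi(\bar u,v_k)+t_kb_\varphi(v_k,v_k),\qquad\varphi\in V,
\]
with boundary values $h_k$. Thus $v_k\to0$ in $H^1$, contrary to the normalization.
\end{proof}

\begin{theorem}[Necessary condition]\label{thm:snc}
Under the assumptions of Theorem~\ref{thm:kkt}, for each $(h,v)$ in the closure of $\mathcal C_{\mathrm{rad}}$ in $X$ there is $z\in\Lambda$ with $\norm z_V\le C_0$ and $\mathcal Q_z(h,v)\ge0$.
\end{theorem}

\begin{proof}
Let $(h_k,v_k)\in\mathcal C_{\mathrm{rad}}$ converge to $(h,v)$, and let $z_k$ be given by Lemma~\ref{lem:multiplier}. A subsequence converges weakly in $V$ to some $z$, which satisfies \eqref{eq:lagrange} and $\norm z_V\le C_0$. Since $v_k\otimes v_k\to v\otimes v$ in $L^2$, we have $\mathcal Q_{z_k}(h_k,v_k)\to\mathcal Q_z(h,v)$.
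\end{proof}

If $\Qad=Q$, then $\mathcal C_{\mathrm{rad}}=\mathcal C$, and there is no gap between the two theorems. The same is true whenever $\mathcal C_{\mathrm{rad}}$ is dense in $\mathcal C$.

\section{Stabilization}\label{sec:stab}

An optimal state may be unstable as a solution of the evolution problem. We show that the same kind of actuation suffices to maintain it. If the wall velocity is $g+\bar q+h(t)$, the deviation $v=u-\bar u$ solves
\begin{equation}\label{eq:evolution}
\begin{gathered}
\partial_tv-\nu\Delta v+(\bar u\cdot\nabla)v+(v\cdot\nabla)\bar u+(v\cdot\nabla)v+\nabla p=0,\qquad\dv v=0,\\
v|_{\partial\Omega}=h,\qquad v(0)=v_0 .
\end{gathered}
\end{equation}
A strong solution is one that belongs to $\mathcal X_T=L^2(0,T;H^2(\Omega))\cap H^1(0,T;H)$ for all $T$ under consideration.

\begin{theorem}\label{thm:stab}
Let $(\bar q,\bar u)\in\Wad$, let $\Gamma_0\subset\Gamma$ be nonempty and open, and let $\sigma>0$. There exist $T,\varepsilon,C>0$, a finite-dimensional space $\mathcal Y$ of smooth tangential fields with compact support in $(0,T)\times\Gamma_0$, and a continuous map $\mathcal K:V\to\mathcal Y$ with the following property. For each $v_0\in V$ with $\norm{v_0}_{H^1}\le\varepsilon$, system \eqref{eq:evolution} with the feedback
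\[
h(kT+t)=\mathcal K\bigl(v(kT)\bigr)(t),\qquad0\le t<T,\quad k=0,1,2,\dots,
\]
has a unique global strong solution, and
\begin{equation}\label{eq:decay}
\norm{v(t)}_{H^1}+\norm{h(t)}_{C^1(\partial\Omega)}\le Ce^{-\sigma t}\norm{v_0}_{H^1}^{1/2}\qquad\text{for all }t\ge0 .
\end{equation}
Under Assumption~\ref{ass:inactive}, $\varepsilon$ can be chosen such that $\bar q+h(t)\in\Qad$ for all $t$.
\end{theorem}

\begin{proof}
By the \emph{linear problem} we mean \eqref{eq:evolution} without the term $(v\cdot\nabla)v$. It is well posed in $\mathcal X_T\subset C([0,T];H^1)$ for $v_0\in V$, for smooth controls that vanish near $t=0$, and for additional sources in $L^2(0,T;L^2)$. This follows by lifting the boundary values and using maximal $L^2$ regularity of analytic semigroups in Hilbert spaces; see, e.g., \cite{BDDM}.

\step{Step 1: The invisible modes.}
Let $E$ be the real space associated with the generalized eigenfunctions of $A^*$ for the eigenvalues with real part at most $\sigma+1$. It is finite-dimensional, and it is contained in $H^3(\Omega)$ by Lemma~\ref{lem:reg}. If $v\in H$ is orthogonal to $E$, then
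\begin{equation}\label{eq:stable}
\norm{e^{-tA}v}_{H^1}\le Ce^{-(\sigma+1)t}\norm v_{L^2}\qquad\text{for }t\ge1 .
\end{equation}
Define the $A^*$-invariant space
\[
Z_\sigma=\{\psi\in E:e^{-tA^*}\psi\in\mathcal N\text{ for all }t\in\R\}.
\]
By analyticity, it suffices to require this on an interval. Let $\Pi$ be the orthogonal projection of $H$ onto $Z_\sigma$, and put
\[
[v]=\norm v_{H^1}+\norm{\Pi v}_{L^2}^{1/2}.
\]
We shall construct $\mathcal K$ such that $[v(T)]\le e^{-\sigma T}[v_0]$.

For $\psi\in E$ and $\psi(t)=e^{-(t_1-t)A^*}\psi$, formula \eqref{eq:green} shows that strong solutions satisfy
\begin{equation}\label{eq:duality}
(v(t_1),\psi)=(v_0,\psi(0))-\nu\int_0^{t_1}\!\!\int_{\Gamma_0}h\cdot\partial_n\psi(t)\,dS\,dt+\int_0^{t_1}b_{\psi(t)}(v,v)\,dt .
\end{equation}
For the linear problem, the last term is absent.

\step{Step 2: The linear part of the feedback.}
Consider the linear problem with zero initial value and smooth tangential controls supported in $(0,1)\times\Gamma_0$. By \eqref{eq:duality} with $t_1=1$, the orthogonal projections of the states $v(1)$ onto $E$ fill the orthogonal complement of $Z_\sigma$ in $E$. Hence there is a bounded linear map $v_0\mapsto h^1$ of finite rank into these controls such that the solution $v^1$ of the linear problem with data $(v_0,h^1)$ satisfies
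\[
v^1(1)-\Pi v^1(1)\perp E .
\]
By \eqref{eq:duality}, $\norm{\Pi v^1(1)}_{L^2}\le C\norm{\Pi v_0}_{L^2}\le C[v_0]^2$. Using \eqref{eq:stable}, we fix $T\ge3$ so large that
\begin{equation}\label{eq:v1}
\norm{v^1(T)}_{H^1}\le\tfrac14e^{-\sigma T}[v_0]+C[v_0]^2 .
\end{equation}
From now on, $\psi(t)=e^{-(T-t)A^*}\psi$. We define a symmetric bilinear map $\mathcal B$ with values in the dual space $Z_\sigma^*$ by
\[
\mathcal B(v,w)\psi=\int_0^Tb_{\psi(t)}(v(t),w(t))\,dt .
\]

\step{Step 3: A basis of $Z_\sigma^*$.}
Let $0\ne\psi\in Z_\sigma$. We claim that $\partial_n^2\psi(t)$ does not vanish almost everywhere on $\Gamma_0$ for some $t\in(1,2)$. Otherwise $\partial_n^2$ would vanish on the span of these $\psi(t)$, which is $A^*$-invariant. Its complexification contains an eigenfunction of $A^*$, in contradiction to Lemma~\ref{lem:ucp}.

Almost every point of $\Gamma_0$ is regular for all elements of $Z_\sigma$. We can therefore choose a basis of $Z_\sigma^*$ of the form
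\[
\ell_i\psi=\int_1^2\theta_i(t)^2\,\tau_i\cdot\partial_n^2\psi(t,x_i)\,dt,
\]
with $\theta_i\in C_c^\infty(1,2)$, distinct regular points $x_i$, and unit tangent vectors $\tau_i$. Indeed, as long as the functionals already chosen have a common zero $\psi\ne0$, the claim provides a further one that does not vanish at $\psi$.

\step{Step 4: Time-dependent boundary layers.}
Let $v_r^{i,\pm}$ be the fields of Lemma~\ref{lem:layer} for $x_i$ and $\pm\tau_i$, with disjoint supports for different $i$. Let
\[
y_r^{i,\pm}=\theta_iv_r^{i,\pm}+e_r^{i,\pm}
\]
solve the linear problem with zero initial value and with the boundary values of $\theta_iv_r^{i,\pm}$. The remainder $e=e_r^{i,\pm}$ satisfies
\[
\partial_te+Ae=\phi_r:=-\theta_i'v_r^{i,\pm}-\theta_iLv_r^{i,\pm},\qquad e(0)=0 .
\]
Here $\phi_r(t)$ is represented by an element of $H$, vanishes for $t\notin(1,2)$, and satisfies $\norm{\phi_r(t)}_*\le Cr^{1/4}$ by \eqref{eq:layer_small}. Test with the solution of $-\partial_t\zeta+A^*\zeta=e$, $\zeta(T)=0$. Maximal regularity for $\zeta$ gives $\norm e_{L^2(0,T;L^2)}\le Cr^{1/4}$.

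Furthermore, $\norm{e^{-A/2}\phi_r(t)}_{L^2}\le C\norm{\phi_r(t)}_*$, because $e^{-A^*/2}$ maps $H$ boundedly into $H^2$. Since $T\ge3$, Duhamel's formula and the smoothing of the semigroup yield
\begin{equation}\label{eq:y_small}
\norm{y_r^{i,\pm}(T)}_{H^1}\le Cr^{1/4}.
\end{equation}

For $\xi=\sum_i\xi_i\ell_i\in Z_\sigma^*$, put
\[
y_r(\xi)=\sum_i|\xi_i|^{1/2}\,y_r^{i,\operatorname{sign}\xi_i},
\]
where terms with $\xi_i=0$ are omitted. This depends continuously on $\xi$. As $Z_\sigma$ is finite-dimensional, \eqref{eq:layer_stress} holds uniformly on its bounded subsets. We combine this with \eqref{eq:layer_small}, \eqref{eq:y_small}, and the bound for the remainders, as in the proof of Proposition~\ref{prop:index}. The result is
\begin{equation}\label{eq:y_props}
\begin{gathered}
|\mathcal B(y_r(\xi),y_r(\xi))-\xi|\le\omega_r|\xi|,\qquad\norm{y_r(\xi)(T)}_{H^1}\le\omega_r|\xi|^{1/2},\\
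|\mathcal B(v^1,y_r(\xi))|\le\omega_r|\xi|^{1/2}\norm{v^1}_{L^2(0,T;L^4)},
\end{gathered}
\end{equation}
with numbers $\omega_r\to0$ that are independent of $\xi$ and $v^1$.

\step{Step 5: Contraction.}
Given $v_0$, define $\xi\in Z_\sigma^*$ by
\[
\xi\psi=-(v_0,\psi(0))-\mathcal B(v^1,v^1)\psi .
\]
Then $|\xi|\le C[v_0]^2$, with $C$ independent of $r$. Let $\mathcal K(v_0)$ be the boundary value of $\tilde v=v^1+y_r(\xi)$. The map $\mathcal K$ is continuous and takes values in a fixed finite-dimensional space, and $\norm{\tilde v}_{\mathcal X_T}\le C_r[v_0]$.

We have $\norm{(v\cdot\nabla)w}_{L^2(0,T;L^2)}\le C\norm v_{\mathcal X_T}\norm w_{\mathcal X_T}$. For small $[v_0]$, the contraction principle thus gives a strong solution of \eqref{eq:evolution} on $(0,T)$ with
\[
\norm{v-\tilde v}_{\mathcal X_T}\le C_r[v_0]^2 .
\]
It is unique by the standard energy estimate for the difference of two strong solutions. For $\psi\in Z_\sigma$, identity \eqref{eq:duality} reads $(v(T),\psi)=(v_0,\psi(0))+\mathcal B(v,v)\psi$. Hence \eqref{eq:v1}, \eqref{eq:y_props}, and the choice of $\xi$ give
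\begin{align*}
\norm{\Pi v(T)}_{L^2}&\le C\omega_r[v_0]^2+C_r[v_0]^3,\\
\norm{v(T)}_{H^1}&\le\bigl(\tfrac14e^{-\sigma T}+C\omega_r\bigr)[v_0]+C_r[v_0]^2 .
\end{align*}
We first fix $r$ small and then $\varepsilon$ small. This yields $[v(T)]\le e^{-\sigma T}[v_0]$. Since $v(T)\in V$, the argument can be repeated on each subsequent interval. Estimate \eqref{eq:decay} follows from $[v_0]\le C\norm{v_0}_{H^1}^{1/2}$, and it implies the last assertion of the theorem.
\end{proof}

\section{An example with nonsurjective linearization}\label{sec:example}

It remains to show that the space $Z$ can be nontrivial. We use cylindrical coordinates $(r,\theta,x_3)$.

\begin{theorem}\label{thm:example}
For every $\nu>0$, there exist $R,\ell,k>0$ with the following property. In the cell $\Omega=\{R<r<R+\ell\}$ with axial period $2\pi/k$, there is a smooth swirling flow $\bar u=\bar u_\theta(r)e_\theta$ such that $A^*\psi=0$ has a nonzero solution with $\nabla\psi=0$ on the whole inner cylinder $\{r=R\}$.
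\end{theorem}

\begin{proof}
Multiplying $\bar u$ by $\nu$, we may assume that $\nu=1$.

\step{Step 1: Reduction to ordinary differential equations.}
For $\bar u=r^{-1}\Theta(r)e_\theta$ and axisymmetric $\psi$,
\[
2(D\psi)\bar u=\nabla(\Theta\psi_\theta/r)-r^{-1}\Theta'\psi_\theta\,e_r+2r^{-2}\Theta\psi_r\,e_\theta .
\]
Let $y=r-R$ and $c^2=R^3/(2k^2)$. We set $\Theta=-cU(y)$ and
\[
\psi_r=a(y)\cos kx_3,\qquad\psi_\theta=\frac{2c}{R^2}\,\eta(y)\cos kx_3,\qquad
\psi_3=-\frac1k\Bigl(a'+\frac ar\Bigr)\sin kx_3 .
\]
Then $\dv\psi=0$. Put $M=\partial_r(\partial_r+r^{-1})-k^2$. The adjoint equation holds, with a periodic pressure, if
\begin{equation}\label{eq:ode}
M\eta=(R/r)^2\,Ua,\qquad M^2a=(R/r)\,U'\eta .
\end{equation}
We impose the initial conditions
\begin{equation}\label{eq:ode_init}
a=a'=a''=\eta=\eta'=0,\quad a'''=6\qquad\text{at }y=0 .
\end{equation}
They imply $\psi=0$ and $\nabla\psi=0$ on the inner cylinder. We need a smooth $U$ for which the terminal vector $(a,a',\eta)(\ell)$ vanishes.

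As $R\to\infty$ and $k\to0$, system \eqref{eq:ode} tends to $\eta''=Ua$, $a''''=U'\eta$. With $\zeta=a'''-U\eta$, this reads
\begin{equation}\label{eq:model}
\eta''=Ua,\qquad a'''=\zeta+U\eta,\qquad\zeta'=-U\eta',\qquad\zeta(0)=6 .
\end{equation}
In this form, the solution depends continuously on $U\in L^1(0,\ell)$. If $U$ is piecewise constant, then $a$ is a cubic spline, and the jump of $a'''$ at each point equals $\eta$ times the jump of $U$. In particular, $U$ may be changed at a zero of $\eta$ without any effect on $a$.

\step{Step 2: The spline.}
Fix $\ell=31$. For $\mu\in\R^2$, let
\[
a_\mu(y)=y^3-\mu_1(y-1)_+^3+\mu_2(y-2)_+^3 .
\]
The affine map $\mu\mapsto(a_\mu(\ell),a_\mu'(\ell))$ is invertible and vanishes at
\[
\mu_1^*=\frac{2\ell^2}{(\ell-1)^2},\qquad\mu_2^*=\frac{\ell^2}{(\ell-2)^2}.
\]
The spline $a_{\mu^*}$ is positive on $(0,2]$, because $\mu_1^*<8$. On $[2,\ell]$, it is $(\ell-y)^2$ times an affine function, and
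\[
a_{\mu^*}''(\ell)=6\ell^2\Bigl(\frac1\ell-\frac2{\ell-1}+\frac1{\ell-2}\Bigr)>0 .
\]
Hence it is positive on $(0,\ell)$. Moreover,
\begin{equation}\label{eq:gain}
(\mu_1^*/\mu_2^*)^3=8\,(29/30)^6>6>8-\mu_1^*=a_{\mu^*}(2).
\end{equation}

\step{Step 3: A piecewise constant profile.}
For $(\mu,\beta)$ near $(\mu^*,0)$, we construct $U$ such that the solution of \eqref{eq:model} has $a=a_\mu$ and $\eta(\ell)=\beta$. We solve $\eta''=Ua_\mu$ from left to right. The product $U\eta$ has to jump by $-6\mu_1$ at $y=1$ and by $6\mu_2$ at $y=2$. All other jumps of $U$ must occur at zeros of $\eta$. Let $\epsilon>0$ be small and $K\in\mathbb N$ large.

On $(0,1)$, take $U=\epsilon$, so that $\eta=\epsilon y^5/20$. To the right of $y=1$, the jump condition requires $U=\epsilon-120\mu_1/\epsilon$. Then
\[
\epsilon^{-1}\eta(1+\epsilon s)=\tfrac1{20}-60\mu_1s^2+O(\epsilon)
\]
in $C^1$ on bounded intervals of $s\ge0$. Thus $\eta$ has a simple zero $s_0=1+O(\epsilon)$ with $\eta'(s_0)^2=12\mu_1+O(\epsilon)$.

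Let $s_0<s_1<\dots<s_K=2-\epsilon$ be equidistant, with spacing $d$. On $(s_i,s_{i+1})$, choose the constant $U$ such that $\eta(s_{i+1})=0$. Then
\[
-\frac{\eta'(s_{i+1})}{\eta'(s_i)}
=\frac{\int_{s_i}^{s_{i+1}}(y-s_i)\,a_\mu\,dy}{\int_{s_i}^{s_{i+1}}(s_{i+1}-y)\,a_\mu\,dy}
=1+\frac d3\,\frac{a_\mu'(s_i)}{a_\mu(s_i)}+O(d^2).
\]
Taking the product over $i$ and using $a_\mu(1)=1$, we get
\[
\eta'(s_K)^2=12\mu_1a_\mu(2)^{2/3}+O(\epsilon+K^{-1}).
\]

On $(s_K,2)$, choose the constant $U$ such that $\eta'(2)=0$. Then $\eta(2)=\frac\epsilon2\eta'(s_K)(1+O(\epsilon))$, and the left limit of $U\eta$ at $y=2$ is $-\eta'(s_K)^2/(2a_\mu(2))+O(\epsilon)$. The jump condition determines the next constant $U$ through
\[
U\eta(2)=6\mu_2-6\mu_1a_\mu(2)^{-1/3}+O(\epsilon+K^{-1}).
\]
By \eqref{eq:gain}, this is negative and bounded away from zero. Therefore $\eta$ reaches a simple zero at a point $s=2+O(\epsilon)$. On $(s,\ell)$, we choose the last constant such that $\eta(\ell)=\beta$. This is possible because $\int_s^\ell(\ell-y)a_\mu\,dy>0$.

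\step{Step 4: Smoothing and perturbation.}
Fix $\epsilon$ and $K$. The profile of Step~3 depends continuously, in $L^1(0,\ell)$, on $(\mu,\beta)$ in a small closed ball around $(\mu^*,0)$. Its terminal vector is $(a_\mu(\ell),a_\mu'(\ell),\beta)$. This is an invertible affine function of $(\mu,\beta)$ that vanishes at the center.

Mollification of the profiles changes the terminal map of \eqref{eq:model} by a uniformly small amount, since the profiles form a compact subset of $L^1$. For a fixed mollifier, the passage from \eqref{eq:model} to \eqref{eq:ode}, \eqref{eq:ode_init} with large $R$ and small $k$ is again a uniformly small continuous perturbation. By the stability of the Brouwer degree, the perturbed terminal map has a zero.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:example}, let $\Gamma$ be the inner cylinder and $\Qad=Q$. Choose $f$ and $g$ such that $\bar u$ solves \eqref{eq:state} for $q=0$, and let $u_d=\bar u$. Then $(0,\bar u)$ is a global solution of \eqref{eq:ocp}. By \eqref{eq:green}, $\langle Lv,\psi\rangle=0$ for all $v\in X$. Hence the linearized constraint is not surjective, and every multiple of $\psi$ is an adjoint state. By \eqref{eq:duality}, the quantity $(v(t),\psi)$ is conserved by the linear problem for every control, so that this problem is not stabilizable.

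The square roots in our estimates cannot be improved in this example. If $F(\hat u)=\rho$, then
\[
|\langle\rho,\psi\rangle|=|b_\psi(\hat u-\bar u,\hat u-\bar u)|\le C\norm{\hat u-\bar u}_{L^2}^2 .
\]
Similarly, by \eqref{eq:duality}, every strong solution of \eqref{eq:evolution} that tends to zero satisfies
\[
|(v_0,\psi)|\le C\int_0^\infty\norm{v(t)}_{L^2}^2\,dt .
\]
Taking $\rho$ and $v_0$ proportional to $\psi$ shows that the exponents in \eqref{eq:restore} and \eqref{eq:decay} are optimal for the size of the correction and of the trajectory, respectively.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AbergelCasas} F.~Abergel and E.~Casas, \emph{Some optimal control problems of multistate equations appearing in fluid mechanics}, RAIRO Mod\'el. Math. Anal. Num\'er., 27 (1993), pp.~223--247.

\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, \emph{Abnormal sub-Riemannian geodesics: Morse index and rigidity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 13 (1996), pp.~635--690.

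\bibitem{Arutyunov} A.~V. Arutyunov, \emph{Optimality Conditions: Abnormal and Degenerate Problems}, Kluwer, 2000.

\bibitem{BLT} V.~Barbu, I.~Lasiecka, and R.~Triggiani, \emph{Tangential boundary stabilization of Navier--Stokes equations}, Mem. Amer. Math. Soc., 181 (2006), no.~852.

\bibitem{BDDM} A.~Bensoussan, G.~Da~Prato, M.~C. Delfour, and S.~K. Mitter, \emph{Representation and Control of Infinite Dimensional Systems}, 2nd ed., Birkh\"auser, 2007.

\bibitem{BonnansCasas} J.~F. Bonnans and E.~Casas, \emph{Optimal control of semilinear multistate systems with state constraints}, SIAM J. Control Optim., 27 (1989), pp.~446--455.

\bibitem{CMR} E.~Casas, M.~Mateos, and J.-P. Raymond, \emph{Error estimates for the numerical approximation of a distributed control problem for the steady-state Navier--Stokes equations}, SIAM J. Control Optim., 46 (2007), pp.~952--982.

\bibitem{CoronCrepeau} J.-M. Coron and E.~Cr\'epeau, \emph{Exact boundary controllability of a nonlinear KdV equation with critical lengths}, J. Eur. Math. Soc., 6 (2004), pp.~367--398.

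\bibitem{CoronLissy} J.-M. Coron and P.~Lissy, \emph{Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components}, Invent. Math., 198 (2014), pp.~833--880.

\bibitem{CRX} J.-M. Coron, I.~Rivas, and S.~Xiang, \emph{Local exponential stabilization for a class of Korteweg--de Vries equations by means of time-varying feedback laws}, Anal. PDE, 10 (2017), pp.~1089--1122.

\bibitem{dlRK} J.~C. de~los Reyes and K.~Kunisch, \emph{A semi-smooth Newton method for control constrained boundary optimal control of the Navier--Stokes equations}, Nonlinear Anal., 62 (2005), pp.~1289--1316.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{FabreLebeau} C.~Fabre and G.~Lebeau, \emph{Prolongement unique des solutions de l'\'equation de Stokes}, Comm. Partial Differential Equations, 21 (1996), pp.~573--596.

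\bibitem{Fan} K.~Fan, \emph{Minimax theorems}, Proc. Natl. Acad. Sci. USA, 39 (1953), pp.~42--47.

\bibitem{FuicaJork} F.~Fuica and N.~Jork, \emph{Error estimates for an unregularized optimal control problem for the stationary Navier--Stokes equations}, arXiv:2605.01633, 2026.

\bibitem{Fursikov} A.~V. Fursikov, \emph{Optimal Control of Distributed Systems. Theory and Applications}, Amer. Math. Soc., 2000.

\bibitem{FursikovStab} A.~V. Fursikov, \emph{Stabilization for the 3D Navier--Stokes system by feedback boundary control}, Discrete Contin. Dyn. Syst., 10 (2004), pp.~289--314.

\bibitem{Galdi} G.~P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations: Steady-State Problems}, 2nd ed., Springer, 2011.

\bibitem{GHS} M.~D. Gunzburger, L.~S. Hou, and T.~P. Svobodny, \emph{Analysis and finite element approximation of optimal control problems for the stationary Navier--Stokes equations with Dirichlet controls}, RAIRO Mod\'el. Math. Anal. Num\'er., 25 (1991), pp.~711--748.

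\bibitem{Hormander} L.~H\"ormander, \emph{Linear Partial Differential Operators}, Springer, 1963.

\bibitem{Ioffe} A.~D. Ioffe, \emph{Necessary and sufficient conditions for a local minimum, Parts 1--3}, SIAM J. Control Optim., 17 (1979), pp.~245--288.

\bibitem{LPT} I.~Lasiecka, B.~Priyasad, and R.~Triggiani, \emph{Uniform stabilization of 3D Navier--Stokes equations in low regularity Besov spaces with finite dimensional, tangential-like boundary, localized feedback controllers}, Arch. Ration. Mech. Anal., 241 (2021), pp.~1575--1654.

\bibitem{Lions} J.-L. Lions, \emph{Control of Distributed Singular Systems}, Gauthier-Villars, 1985.

\bibitem{Raymond} J.-P. Raymond, \emph{Feedback boundary stabilization of the three-dimensional incompressible Navier--Stokes equations}, J. Math. Pures Appl., 87 (2007), pp.~627--669.

\bibitem{Vexler} B.~Vexler, \emph{Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations}, arXiv:2611.36641, 2026.

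\end{thebibliography}
\end{document}
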